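\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\newcommand{\sgdab}{\texttt{SGDA-B}}
\newcommand{\rbsgda}{\texttt{RB-SGDA}}

\title{A Short Convergence Proof for Stochastic GDA With Backtracking\\ on Nonconvex Concave Minimax Problems}
\author{Claude}
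\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method \sgdab{} of Aybat, Xu, Zhang and G\"urb\"uzbalaban solves composite nonconvex-strongly concave minimax problems without knowing the smoothness constant $L$ or the concavity modulus $\mu$. Their main theorem gives an $\epsilon$-stationary point, with high probability, after $\cO(\epsilon^{-4})$ stochastic gradient calls. We give a short proof of this theorem for the same algorithm and the same parameters, random block updates included. The proof rests on a one-step descent inequality for the potential $V(x,y)=\max_w\{\cL(x,w)+\frac\alpha2\norm{w-y}^2\}$, where $\cL$ is the objective and $\alpha<\mu$. It needs no Lipschitz bound on the best response, no differentiability of the primal function, and no recursion for the dual tracking error. We also show that the original statement needs a larger batch constant when one of its two failure probabilities is exponentially smaller than the other, and we supply that constant.
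\end{abstract}

\section{Introduction}
Let $x=(x_1,\dots,x_N)\in\mathbb R^{n_x}$ be a vector with $N$ blocks, and let $y\in\mathbb R^{n_y}$. We consider the problem
\begin{equation}\label{eq:problem}
\min_x\max_y\ \cL(x,y)\triangleq g(x)+f(x,y)-h(y),\qquad g(x)\triangleq\sum_{i=1}^N g_i(x_i).
\end{equation}
Here $g_i$ and $h$ are closed and convex, $\nabla f$ is $L$-Lipschitz, and $f(x,\cdot)$ is concave with modulus $\mu\ge0$. The problem is called \emph{weakly convex-strongly concave} (WCSC) if $\mu>0$, and \emph{weakly convex-merely concave} (WCMC) if $\mu=0$.

Aybat, Xu, Zhang and G\"urb\"uzbalaban~\cite{AXZG} introduced \sgdab{} for the case in which $L$ and $\mu$ are unknown. The method runs stochastic gradient descent ascent (GDA) with guessed constants, tests the result, and makes the guesses more conservative until the test is passed. Their main result, \cite[Theorem~23]{AXZG}, asserts that the method stops almost surely, that its output is $\epsilon$-stationary with probability at least $1-\bar p$, and that with probability at least $1-p$ it uses $\tilde\cO(\hat L\hat\kappa^3\epsilon^{-4})$ oracle calls. The quantities $\hat L$ and $\hat\kappa$ are $L$ and $\kappa=L/\mu$, adjusted for the initial guesses.

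\paragraph{\textit{Our goals:}} We want a proof of this theorem that is short enough to check in one sitting. It should keep both nonsmooth terms and the block updates, and use the step sizes, iteration budgets and batch sizes of~\cite{AXZG}.

\paragraph{\textit{Challenges:}} The usual analysis views GDA as inexact descent on $g+\Phi$, where $\Phi(x)=\max_y\{f(x,y)-h(y)\}$. One proves that the maximizer $y_*(x)$ is Lipschitz and that $\Phi$ is smooth. One then derives a recursion for the tracking error $\norm{y^k-y_*(x^k)}^2$ and couples it with the primal descent. For \sgdab{}, the dual residual must be bounded as well, and the output is selected by a noisy test. In~\cite{AXZG} this takes fourteen intermediate statements and two imported sensitivity lemmas.

\paragraph{\textit{Our contributions:}} We replace the tracking argument by the potential
\[
V(x,y)=\max_w\Psi(w),\qquad \Psi(w)=\cL(x,w)+\tfrac\alpha2\norm{w-y}^2,\qquad 0<\alpha<\mu .
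\]
The quadratic is \emph{added} inside the maximum, so $V$ accounts for both the primal value and the dual error. The textbook inequalities for the two proximal steps hold at every comparison point $w$. A weighted sum of them bounds the new potential by a convex combination of two values of $\Psi$, up to error terms, and each of those values is at most the old potential. The motion of $y_*$ is never estimated, and both residuals appear in the same inequality.

The probabilistic part consists of Markov's inequality and one union bound, with no conditioning on the stopping time. The proof of the main result, Theorem~\ref{thm:main}, has four lemmas. Apart from elementary convex analysis, it cites only Bernstein's inequality for random vectors. Table~\ref{tab} compares it with earlier proofs.

One qualification is necessary. With the batch sizes of~\cite{AXZG}, we obtain confidence $1-\bar p$ whenever $\lceil\log_2(3/p)\rceil\le5/\sqrt{\bar p}$, which includes every $p\ge\bar p$. For smaller $p$ we enlarge the batch constant, and $\log(1/\bar p)$ becomes $\log\log(1/p)$ in the complexity. Remark~\ref{rem:counter} shows that without some enlargement the claim is false as $p\to0$ with $\bar p$ fixed.

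\begin{table}[t]
\centering\small
\begin{tabular}{lccccc}
\toprule
 & \multicolumn{3}{c}{Covers} & \multicolumn{2}{c}{Needs}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-6}
Proof & noise & $g$ and $h$ & blocks & regularity of $y_*,\Phi$ & tracking recursion\\
\midrule
Lin, Jin, Jordan~\cite{LJJ} & yes & no & no & yes & yes\\
Bo\c t, B\"ohm~\cite{BB} & yes & yes & no & yes & yes\\
Chen et al.~\cite{CZXL} & no & yes & no & yes & yes\\
Tapia-Riera et al.~\cite{TCP} & no & $h$ only & no & yes & yes\\
Aybat et al.~\cite{AXZG} & yes & yes & yes & yes & yes\\
This paper & yes & yes & yes & no & no\\
\bottomrule
\end{tabular}
\caption{Ingredients of convergence proofs for two-time-scale GDA on WCSC problems.}
\label{tab}
\end{table}

\paragraph{\textit{Outline:}} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} gives the assumptions and the algorithm. Section~\ref{sec:wcsc} proves the main theorem and extends it to unknown variance bounds. Section~\ref{sec:wcmc} treats WCMC problems.

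\paragraph{\textit{Notations.}} Norms are Euclidean. We write $z=(x,y)$, $Z=\dom g\times\dom h$ and $F(x)=\max_y\cL(x,y)$. In $\cO(\cdot)$ bounds we ignore rounding, read each logarithm as at least $1$, and treat $N$ and the inputs $\gamma$, $\mu^0$, $L^0/\mu^0$ as constants. The symbol $\tilde\cO$ also hides logarithms. Theorem~\ref{thm:main} gives explicit bounds that do not rely on these conventions.

\section{Related work}\label{sec:related}
Stationarity for~\eqref{eq:problem} is often measured through the primal function $F$ or its Moreau envelope. A stopping test needs an observable quantity, so \cite{AXZG} uses the proximal gradient map of $f$ in both variables. We use the same measure.

\paragraph{Existing analyses of GDA.} The tracking argument is used by Lin, Jin and Jordan~\cite{LJJ}, and by Bo\c t and B\"ohm~\cite{BB} for alternating proximal steps. Tapia-Riera, Castera and Papadakis~\cite{TCP} recently shortened it for deterministic alternating steps with $g=0$. The closest potential to ours is that of Chen, Zhou, Xu and Liang~\cite{CZXL}, who add a multiple of $\norm{y-y_*(x)}^2$ to $F(x)$. All of these proofs rely on the regularity of $y_*$ and $\Phi$. The deterministic analyses in~\cite{HiBSA,AGP} avoid $y_*$ by using differences of successive iterates, but their bounds carry a factor $\kappa^5$ or more in place of $\kappa^2$; see \cite[Table~3]{AXZG}. We know of no proof of the \sgdab{} theorem other than the original one.

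\paragraph{Existing work on stochastic stopping tests.} Boosting confidence through independent runs, with a union bound over the candidates, is the two-phase idea of Ghadimi, Lan and Zhang~\cite{GL,GLZ}. For composite minimization, G\"urb\"uzbalaban, Kutbay and Aybat~\cite{GKA} separate the generation of candidates from their certification, and give each candidate a share of the failure probability. Our treatment of the test follows the same principle, but leaves \sgdab{} unchanged.

\paragraph{Ideas borrowed here.} A supremum with an added quadratic appears in the merit function of Nesterov and Scrimali~\cite{NS} for strongly monotone variational inequalities. Averaging an old quadratic bound with the one produced by a gradient step is the mechanism of estimate sequences~\cite{Nes} and of quadratic averaging~\cite{DFR}. We have not seen these devices used in this form for nonconvex GDA. The comparison of a noisy proximal step with the exact one is standard~\cite{GLZ} and is also used in~\cite{AXZG}. The case split on the local variance in Section~\ref{sec:unknown} and the regularization in Section~\ref{sec:wcmc} follow~\cite{AXZG}.

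\section{Assumptions and Algorithmic Framework}\label{sec:setup}
Until Section~\ref{sec:wcmc} we assume $\mu>0$.

\begin{assumption}\label{as:f}
The functions $g_i$ and $h$ are proper, closed and convex. The function $f$ is differentiable on a neighborhood of $Z$, and $\nabla f$ is $L$-Lipschitz on $Z$. For each $x\in\dom g$, the function $f(x,\cdot)$ is $\mu$-strongly concave. A finite lower bound $\bar F\le\inf F$ is given.
\end{assumption}

\begin{assumption}\label{as:var}
At each $z\in Z$ we can draw unbiased samples of $\nabla_xf(z)$ and $\nabla_yf(z)$. Their mean squared errors are at most $\sigma_x^2$ and $\sigma_y^2$, respectively.
\end{assumption}

\begin{assumption}\label{as:bdd}
The errors of these samples have norms at most $B_x$ and $B_y$ almost surely.
\end{assumption}

In~\cite{AXZG} each primal block has variance at most $\sigma_x^2/N$, which implies the bound in Assumption~\ref{as:var}.

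Let $s_x$ and $s_y$ be averages of $M_x$ and $M_y$ i.i.d.\ samples at $z$, with errors $e_x=s_x-\nabla_xf(z)$ and $e_y=s_y-\nabla_yf(z)$. For step sizes $\eta_x,\eta_y>0$, the \emph{stochastic gradient map} $\tilde G=(\tilde G_x,\tilde G_y)$ is
\[
\tilde G_x=\frac{x-\prox_{\eta_xg}(x-\eta_xs_x)}{\eta_x},\qquad
\tilde G_y=\frac{\prox_{\eta_yh}(y+\eta_ys_y)-y}{\eta_y}.
\]
Exact gradients give the \emph{gradient map} $G(z)$, and $z$ is \emph{$\epsilon$-stationary} if $\norm{G(z)}\le\epsilon$. Since proximal maps are nonexpansive,
\begin{equation}\label{eq:nonexp}
\norm{\tilde G-G(z)}^2\le\norm{e_x}^2+\norm{e_y}^2 .
\end{equation}

We use the following concentration result. Its first inequality is \cite[Theorem~3.4]{Pin} in a Euclidean space. The second follows from the standard bound $H(u)\ge u^2/(2+2u/3)$.

\begin{theorem}[Pinelis]\label{thm:bern}
Let $X_1,\dots,X_M$ be i.i.d.\ centered random vectors with $\norm{X_1}\le B$ and $\E\norm{X_1}^2\le\sigma^2$, and let $e$ be their average. With $H(u)=(1+u)\log(1+u)-u$, for every $r>0$,
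\[
\Pb(\norm e\ge r)\le2\exp\Big(-\frac{M\sigma^2}{B^2}H\Big(\frac{Br}{\sigma^2}\Big)\Big)
\le2\exp\Big(-\frac{Mr^2}{2\sigma^2+2Br/3}\Big).
\]
\end{theorem}

\paragraph{The inner method.} A \emph{step} of \rbsgda{} from $z$ draws fresh batches and, independently, a uniform block index $i$. It moves to $z^+=(x^+,y^+)$, where
\[
x_i^+=x_i-\eta_x(\tilde G_x)_i,\qquad x_j^+=x_j\quad(j\ne i),\qquad y^+=y+\eta_y\tilde G_y .
\]
Because $g$ is separable, this is a proximal step in block $i$ and in $y$. As in~\cite{AXZG}, a step is charged $M_x+M_y$ oracle calls. A \emph{run} with budget $K$ draws $k$ uniformly from $\{0,\dots,K-1\}$ and performs steps $0,\dots,k$ from $z^0$. It returns the iterate $z^k$, together with the full vector $\tilde G$ computed from the batches drawn at $z^k$. We call these its \emph{final batches}.

\paragraph{The outer method.} The inputs of \sgdab{} are $z^0\in Z$, $\epsilon>0$, guesses $0<\mu^0<L^0$, numbers $\gamma,p,\bar p\in(0,1)$, and
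\[
F_0\ge F(x^0),\qquad \delta\ge\norm{y^0-y_*(x^0)}^2,\qquad C\ge\pi^2/(3\bar p).
\]
If $\mu$ is known, then $\mu^0=\underline\mu=\mu$; otherwise $\underline\mu=0$. Put $\rho=(\sqrt{1+12/N}-1)/24$ and $T=\lceil\log_2(3/p)\rceil$. Backtracking iteration $\ell=0,1,\dots$, which we call \emph{level} $\ell$, uses
\begin{gather}
L_\ell=L^0\gamma^{-\ell},\quad \mu_\ell=\max\{\mu^0\gamma^\ell,\underline\mu\},\quad \kappa_\ell=\frac{L_\ell}{\mu_\ell},\quad
\eta_y=\frac1{L_\ell},\quad \eta_x=\frac{N\rho}{L_\ell\kappa_\ell^2},\notag\\
K=\frac{64N}{\epsilon^2\eta_x}(F_0-\bar F+6\rho\mu_\ell\delta),\qquad
M_x=\frac{32\sigma_x^2}{\epsilon^2}\Lambda_x,\qquad M_y=\frac{32\sigma_y^2}{\epsilon^2}\Lambda_y.\label{eq:KM}
\end{gather}
The numbers $K,M_x,M_y$ are rounded up to positive integers, and
\begin{gather*}
\Lambda_x=\log(n_x+1)+\log C_\ell,\qquad \Lambda_y=\log(n_y+1)+\Gamma_\ell\log C_\ell,\\
C_\ell=C(\ell+1)^2,\qquad \Gamma_\ell=1+12\kappa_\ell+\frac{6\kappa_\ell}{\kappa_\ell-1}.
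\end{gather*}
At level $\ell$ the method does the following.
\begin{enumerate}
\item Perform $T$ independent runs of \rbsgda{}, and select the one with the smallest $\norm{\tilde G}$.
\item If this run has $\norm{\tilde G}\le\epsilon/2$, output its point $z_\epsilon$ and stop. Otherwise go to level $\ell+1$.
\end{enumerate}
This is \cite[Algorithm~1]{AXZG} for known variance bounds, with the batch sizes of \cite[Corollary~21(i)]{AXZG}. As there, $G(z_\epsilon)$ is taken with the step sizes of the last level.

The analysis uses the quantities
\[
\cR=\max\Big\{\frac{\mu^0}\mu,\frac L{L^0},1\Big\},\quad \bar\ell=\lceil\log_{1/\gamma}\cR\rceil,\quad
\hat L=\cR L^0,\quad \hat\mu=\max\Big\{\frac{\underline\mu}\gamma,\frac{\mu^0}\cR\Big\},\quad \hat\kappa=\frac{\hat L}{\hat\mu}.
\]
Since $1/\rho=2N+2\sqrt{N^2+12N}$, we also have
\begin{equation}\label{eq:rho}
4N+4\le1/\rho\le10N .
\end{equation}

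\section{Weakly Convex-Strongly Concave (WCSC) Setting}\label{sec:wcsc}

\subsection{One step of \rbsgda{}}
Fix a level $\ell\ge\bar\ell$. Then $L_\ell\ge L$ and $\mu_\ell\le\mu$, so Assumption~\ref{as:f} also holds with the constants $L_\ell$ and $\mu_\ell$. In this subsection and the next we therefore write $L,\mu,\kappa$ for $L_\ell,\mu_\ell,\kappa_\ell$. In particular, $\mu<L$ and $\eta_y=1/L$.

We first recall the two standard proximal inequalities. Let $\Delta=x^+-x$.

\begin{lemma}\label{lem:prox}
Under Assumption~\ref{as:f}, every step and every $w\in\dom h$ satisfy
\begin{align}
\cL(x^+,w)&\le\cL(x,w)+\ip{\nabla_xf(x,w)-s_x,\Delta}-\Big(\frac1{\eta_x}-\frac L2\Big)\norm\Delta^2,\label{eq:xstep}\\
\frac L2\norm{w-y^+}^2&\le\cL(x,y^+)-\cL(x,w)+\frac{L-\mu}2\norm{w-y}^2+\ip{e_y,y^+-w}.\label{eq:ystep}
\end{align}
\end{lemma}
\begin{proof}
Optimality of the proximal step in block $i$ gives $g(x^+)-g(x)\le-\ip{s_x,\Delta}-\norm\Delta^2/\eta_x$. Adding the quadratic upper bound for the $L$-smooth function $f(\cdot,w)$ proves~\eqref{eq:xstep}.

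Optimality of $y^+$ gives the first inequality below. Strong concavity and smoothness of $f(x,\cdot)$, both expanded at $y$, give the second:
\begin{align*}
h(y^+)-h(w)&\le\ip{s_y,y^+-w}-L\ip{y^+-y,y^+-w},\\
f(x,w)-f(x,y^+)&\le\ip{\nabla_yf(z),w-y^+}-\tfrac\mu2\norm{w-y}^2+\tfrac L2\norm{y^+-y}^2 .
\end{align*}
Add them and use $2\ip{y^+-y,y^+-w}=\norm{y^+-y}^2+\norm{w-y^+}^2-\norm{w-y}^2$.
\end{proof}

Set $\alpha=2\rho\mu$ and $\lambda=\alpha/L$, and define
\[
V(x,y)=\max_w\Big\{\cL(x,w)+\frac\alpha2\norm{w-y}^2\Big\}.
\]
By~\eqref{eq:rho}, we have $\alpha\le\mu/4$, $\lambda\le1/4$ and $\mu-2\alpha\ge4N\rho\mu$. Since $\eta_x=N\rho\mu^2/L^3$, it follows that
\begin{equation}\label{eq:par}
\frac{\eta_xL^2}N=\frac{\lambda\mu}2,\qquad\qquad
\frac L2+\frac{L^2}{2(\mu-2\alpha)}\le\frac{L^2}{\mu-2\alpha}\le\frac1{4\eta_x}.
\end{equation}
The next lemma contains the whole analysis of the GDA dynamics.

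\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:f} and~\ref{as:var}, a step from a fixed point $z\in Z$ satisfies
\[
\E\norm{\tilde G}^2\le\frac{4N}{\eta_x}\big(V(z)-\E V(z^+)\big)+\frac{2\sigma_x^2}{M_x}+\frac{12\kappa\sigma_y^2}{M_y}.
\]
\end{lemma}
\begin{proof}
Let $\Psi(w)=\cL(x,w)+\frac\alpha2\norm{w-y}^2$, so that $V(z)=\max\Psi$. Adding $\lambda$ times~\eqref{eq:ystep} to~\eqref{eq:xstep} gives
\begin{equation}\label{eq:sum}
\cL(x^+,w)+\frac\alpha2\norm{w-y^+}^2\le R(w)+\lambda\cL(x,y^+)+\cE(w)-\Big(\frac1{\eta_x}-\frac L2\Big)\norm\Delta^2,
\end{equation}
where
\begin{align*}
R(w)&=(1-\lambda)\Psi(w)-\tfrac{\lambda(\mu-\alpha)}2\norm{w-y}^2,\\
\cE(w)&=\ip{\nabla_xf(x,w)-s_x,\Delta}+\lambda\ip{e_y,y^+-w}.
\end{align*}
Both $\Psi$ and $R$ are $(\mu-\alpha)$-strongly concave. Let $u$ maximize $R$; this point is not random.

\smallskip\noindent\emph{Maximizing over $w$.} By Young's inequality with the split $\mu-\alpha=(\mu-2\alpha)+\alpha$,
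\begin{align*}
(R+\cE)(w)-(R+\cE)(u)&\le-\frac{\mu-\alpha}2\norm{w-u}^2+\big(L\norm\Delta+\lambda\norm{e_y}\big)\norm{w-u}\\
&\le\frac{L^2\norm\Delta^2}{2(\mu-2\alpha)}+\frac{\lambda^2\norm{e_y}^2}{2\alpha}.
\end{align*}
Maximizing~\eqref{eq:sum} over $w$ and using~\eqref{eq:par}, we obtain
\begin{equation}\label{eq:A}
V(z^+)\le R(u)+\lambda\cL(x,y^+)+\cE(u)-\frac3{4\eta_x}\norm\Delta^2+\frac\lambda{2L}\norm{e_y}^2 .
\end{equation}

\smallskip\noindent\emph{Averaging.} Strong concavity and $(1-\lambda)(\mu-\alpha)\ge\mu/2$ give
\[
(1-\lambda)\Psi(u)+\lambda\Psi(y^+)\le V(z)-\tfrac{\lambda\mu}4\norm{u-y^+}^2 .
\]
By the definitions of $R$ and $\Psi$, therefore,
\begin{align}
R(u)+\lambda\cL(x,y^+)&\le V(z)-\frac\lambda2\Big[\frac\mu2\norm{u-y^+}^2+(\mu-\alpha)\norm{u-y}^2+\alpha\norm{y^+-y}^2\Big]\notag\\
&\le V(z)-\frac{\lambda\mu}4\norm{u-y}^2-\frac{\lambda\mu}8\norm{y^+-y}^2.\label{eq:B}
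\end{align}
The last line uses $\norm{u-y^+}^2+\norm{u-y}^2\ge\frac12\norm{y^+-y}^2$, multiplied by $\frac\mu2-\alpha$.

\smallskip\noindent\emph{Taking expectations.} Put $d=\nabla_xf(x,u)-s_x$. Since $\Delta$ is supported on block $i$, we have $\ip{d,\Delta}\le\frac{\eta_x}2\norm{d_i}^2+\frac1{2\eta_x}\norm\Delta^2$. The index $i$ is independent of $d$, and $s_x$ is unbiased, so
\[
N\,\E\norm{d_i}^2=\E\norm d^2\le L^2\norm{u-y}^2+\sigma_x^2/M_x .
\]
Let $\bar y$ be the dual step taken with the exact gradient. It is not random, and $\norm{y^+-\bar y}\le\norm{e_y}/L$. Hence $\E\ip{e_y,y^+-u}=\E\ip{e_y,y^+-\bar y}\le\sigma_y^2/(LM_y)$. With~\eqref{eq:par}, these bounds give
\begin{equation}\label{eq:C}
\E\,\cE(u)\le\frac{\lambda\mu}4\norm{u-y}^2+\frac{\E\norm\Delta^2}{2\eta_x}+\frac{\eta_x\sigma_x^2}{2NM_x}+\frac{\lambda\sigma_y^2}{LM_y}.
\end{equation}
Insert~\eqref{eq:B} and~\eqref{eq:C} into the expectation of~\eqref{eq:A}. The terms in $u$ cancel, leaving
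\[
\E V(z^+)\le V(z)-\frac{\E\norm\Delta^2}{4\eta_x}-\frac{\lambda\mu}8\E\norm{y^+-y}^2+\frac{\eta_x\sigma_x^2}{2NM_x}+\frac{3\lambda\sigma_y^2}{2LM_y}.
\]
Finally, $\E\norm\Delta^2=\eta_x^2\,\E\norm{\tilde G_x}^2/N$ and $y^+-y=\tilde G_y/L$. Multiplying by $4N/\eta_x=8L^2/(\lambda\mu)$ proves the lemma.
\end{proof}

\subsection{Stopping guarantees for \rbsgda{}}
Summing the descent inequality shows that a single run passes the test at least half of the time.

\begin{lemma}\label{lem:stop}
Under Assumptions~\ref{as:f} and~\ref{as:var}, a run at a level $\ell\ge\bar\ell$ returns $\tilde G$ with
\begin{equation}\label{eq:avg}
\E\norm{\tilde G}^2\le\frac{\epsilon^2}{16}+\frac{2\sigma_x^2}{M_x}+\frac{12\kappa\sigma_y^2}{M_y}\le\frac{\epsilon^2}8 .
\end{equation}
Consequently, $\Pb(\norm{\tilde G}>\epsilon/2)\le1/2$.
\end{lemma}
\begin{proof}
We have $V\ge F\ge\bar F$. With $y_*=y_*(x^0)$, every $w$ satisfies
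\[
\cL(x^0,w)\le F_0-\tfrac\mu2\norm{w-y_*}^2,\qquad \tfrac\alpha2\norm{w-y^0}^2\le\alpha\norm{w-y_*}^2+\alpha\delta .
\]
Thus $V(z^0)\le F_0+2\rho\mu\delta$. Apply Lemma~\ref{lem:descent} conditionally on $z^k$ and average over $k=0,\dots,K-1$. By~\eqref{eq:KM}, the telescoping term is at most $4N(V(z^0)-\bar F)/(\eta_xK)\le\epsilon^2/16$.

Next, $\Lambda_x\ge\log(2C)$, $\Lambda_y\ge12\kappa\log C$ and $C\ge\pi^2/3$. The two noise terms therefore sum to at most
\[
\frac{\epsilon^2}{16}\Big(\frac1{\log(2C)}+\frac1{2\log C}\Big)\le\frac{\epsilon^2}{16}\Big(\frac1{1.88}+\frac1{2.38}\Big)<\frac{\epsilon^2}{16}.
\]
The last claim is Markov's inequality.
\end{proof}

\subsection{Convergence guarantees for \sgdab{}}
From now on $L$ and $\mu$ are again the true constants. For the analysis, we imagine that the runs at \emph{all} levels are performed independently, including those after the method has stopped.

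\subsubsection{Known variance bounds}
Let $\bar\epsilon=6\sqrt2\min\{\sigma_x^2/B_x,\sigma_y^2/B_y\}$. A noiseless oracle contributes $+\infty$ to this minimum. The following lemma bounds the error of every test at once, whether or not the guesses at its level are valid.

\begin{lemma}\label{lem:test}
Suppose Assumptions~\ref{as:f}--\ref{as:bdd} hold and $\epsilon<\bar\epsilon$. With probability at least $1-TC^{-3/2}$, every run at every level returns a pair $(z,\tilde G)$ with $\norm{\tilde G-G(z)}\le\epsilon/2$.
\end{lemma}
\begin{proof}
Fix a run at level $\ell$, and condition on its index $k$ and its point $z^k$. The final batches are then fresh samples at a fixed point. A noiseless oracle has zero error. For a noisy one, dropping the subscript $x$ or $y$, we have $M\ge32\sigma^2\Lambda/\epsilon^2$ and $B\epsilon\le9\sigma^2$. Theorem~\ref{thm:bern} gives
\begin{equation}\label{eq:tail}
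\Pb(\norm e>a\epsilon)\le2\exp\Big(-\frac{16a^2}{1+3a}\Lambda\Big)\qquad(a>0).
\end{equation}
Take $a=0.48$ for $e_x$ and $a=0.14$ for $e_y$; the squares of these numbers sum to $1/4$. The coefficients of $\Lambda$ then exceed $1.5$ and $0.22$, respectively. Also $\Lambda_x\ge\log(2C_\ell)$, $\Lambda_y\ge19\log C_\ell$ and $C_\ell\ge\pi^2/3$. By~\eqref{eq:nonexp}, the run violates the claimed bound with probability at most
\[
2(2C_\ell)^{-3/2}+2C_\ell^{-4}\le0.81\,C^{-3/2}(\ell+1)^{-3}.
\]
Sum over the $T$ runs and over $\ell\ge0$, using $\sum_{j\ge1}j^{-3}<1.21$.
\end{proof}

We can now prove \cite[Theorem~23]{AXZG}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:f}--\ref{as:bdd} hold with known $\sigma_x,\sigma_y$, and let $0<\epsilon<\bar\epsilon$.
\begin{enumerate}
\item[(i)] \sgdab{} stops almost surely. With probability at least $1-p$, it stops at a level $\ell\le\bar\ell$.
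\item[(ii)] The output satisfies $\Pb(\norm{G(z_\epsilon)}\le\epsilon)\ge1-TC^{-3/2}$. If $T\le5/\sqrt{\bar p}$, in particular if $p\ge\bar p$, this is at least $1-\bar p$ for every $C\ge\pi^2/(3\bar p)$. Otherwise it is at least $1-\bar p$ for every $C\ge T^2$.
\item[(iii)] Levels $0,\dots,\bar\ell$ use at most $\cK$ steps for each of the $T$ parallel runs, and at most $T\cK\cM$ oracle calls in total. Here
\begin{align*}
\cK&=\bar\ell+1+\frac{64\hat L\hat\kappa^2}{\gamma^5(1-\gamma)\epsilon^2}\big(10N(F_0-\bar F)+6\mu^0\delta\big),\\
\cM&=2+\frac{32}{\epsilon^2}\Big[\sigma_x^2\big(\log(n_x+1)+\log C_{\bar\ell}\big)+\sigma_y^2\big(\log(n_y+1)+\hat\Gamma\log C_{\bar\ell}\big)\Big],
\end{align*}
and $\hat\Gamma=\big(13+\frac6{\kappa_0-1}\big)\hat\kappa/\gamma^2$. For $C=\pi^2/(3\bar p)$, the number of calls is therefore
\[
\cO\Big(\frac{\hat L\hat\kappa^2}{\epsilon^4}(F_0-\bar F+\delta)\Big[\big(\log n_x+\log\tfrac1{\bar p}\big)\sigma_x^2+\big(\log n_y+\hat\kappa\log\tfrac1{\bar p}\big)\sigma_y^2\Big]\log\cR\,\log\tfrac1p\Big).
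\]
For $C=T^2$, the same bound holds with $\log T$ in place of $\log(1/\bar p)$.
\item[(iv)] Let $\sigma_x=\sigma_y=0$ and $N=M_x=M_y=T=1$. Then the method stops almost surely, and its output is always $\epsilon$-stationary. It stops by level $\bar\ell$, after at most $\cK=\cO(\hat L\hat\kappa^2(F_0-\bar F+\delta)\epsilon^{-2})$ gradient evaluations, with probability at least $3/4$. It does so surely if each run returns the iterate with the smallest $\norm{G(z^k)}$, $k<K$, as in \cite[Remark~18]{AXZG}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:stop}, the test at each level $\ell\ge\bar\ell$ fails with probability at most $2^{-T}\le p$. The levels are independent, so the method goes beyond level $\bar\ell+j$ with probability at most $p^{j+1}$.

(ii) On the event of Lemma~\ref{lem:test}, any run with $\norm{\tilde G}\le\epsilon/2$ has $\norm{G(z)}\le\epsilon$. This applies in particular to the selected run. If $T\le5/\sqrt{\bar p}$, then $TC^{-3/2}\le5(3/\pi^2)^{3/2}\bar p<\bar p$. If $p\ge\bar p$, then $T\le\log_2(6/\bar p)\le3/\sqrt{\bar p}$, so this case applies. If instead $T>5/\sqrt{\bar p}$ and $C\ge T^2$, then $TC^{-3/2}\le T^{-2}<\bar p$.

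(iii) For $\ell\le\bar\ell$ we have $\gamma^{-\ell}\le\cR/\gamma$. Hence $L_\ell\le\hat L/\gamma$ and $\gamma\hat\mu\le\mu_\ell\le\mu^0$, so $\kappa_0\le\kappa_\ell\le\hat\kappa/\gamma^2$. This gives $\Gamma_\ell\le\hat\Gamma$ and $M_x+M_y\le\cM$. By~\eqref{eq:KM} and~\eqref{eq:rho}, the budget at level $\ell$ satisfies
\[
K\le1+\frac{64L_\ell\hat\kappa^2}{\gamma^4\epsilon^2}\big(10N(F_0-\bar F)+6\mu^0\delta\big).
\]
These budgets sum to at most $\cK$, because $\sum_{\ell\le\bar\ell}L_\ell\le\hat L/(\gamma(1-\gamma))$. The $\cO$ bounds follow from $\log C_{\bar\ell}=\log C+2\log(\bar\ell+1)$.

(iv) Here $\tilde G=G$, so the test is exact. At each level $\ell\ge\bar\ell$ the iterates are deterministic, and~\eqref{eq:avg} reads $\frac1K\sum_{k<K}\norm{G(z^k)}^2\le\epsilon^2/16$. Thus at least three quarters of the iterates pass the test, and the best one always does. The claims follow as in (i) and (iii).
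\end{proof}

\begin{remark}\label{rem:counter}
The statement in~\cite{AXZG} takes $C=\pi^2/(3\bar p)$ for all $p$. Its proof, in Theorem~20 there, treats the batches of the selected run as fresh samples, although the selection depends on them. The following example shows that $C$ must depend on $p$ as $p\to0$.

Take $N=n_x=n_y=1$, $g=h=0$ and $f(x,y)=\frac12x^2-\frac\mu2y^2$. Let $\mu^0=\mu$, $L^0=2\mu=10^{-4}$, $z^0=(2,0)$, $F_0=2$, $\bar F=0$ and $\delta=\epsilon=1$. Let all sample errors be independent and uniform on $\{-2,2\}$, so that $\epsilon<\bar\epsilon=12\sqrt2$. At level $0$ we have $K=1$, so every run returns $z^0$, and $\norm{G(z^0)}=2>\epsilon$. A run nevertheless passes the test if $e_x=-2$ and $|e_y|\le1/2$. For fixed $C$, this event has a probability $q>0$ that does not depend on $p$. The method therefore outputs $z^0$ with probability at least $1-(1-q)^T$, which tends to $1$ as $p\to0$.
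\end{remark}

\subsubsection{Unknown variance bounds}\label{sec:unknown}
The same proof adapts to unknown $\sigma_x,\sigma_y$. Choose guesses $\sigma_x^0,\sigma_y^0>0$ and a number $c\in(0,1)$. For each oracle, put $\tilde\sigma=\sigma^0\gamma^{-\ell}$ at level $\ell$, and use $8\tilde\sigma^2$ in place of $\sigma^2$ in~\eqref{eq:KM}. To accept the selected run, require also that each of its final batches satisfies
\[
\hat v\triangleq\frac1M\sum_{j=1}^M\norm{X_j-e}^2\le(1+c)\tilde\sigma^2 .
\]
Here the $X_j$ are the sample errors and $e$ is their average, so $\hat v$ is the observable empirical variance. This is the variance test of \cite[Algorithm~1]{AXZG}. Our batch sizes differ from those of \cite[Corollary~29]{AXZG}.

\begin{corollary}
Suppose Assumptions~\ref{as:f}--\ref{as:bdd} hold and
\[
\epsilon\le\frac{8c}{\sqrt{\log(3T/p)}}\min\Big\{\frac{(\sigma_x^0)^2}{B_x},\frac{(\sigma_y^0)^2}{B_y}\Big\}.
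\]
Include $\sigma_x/\sigma_x^0$ and $\sigma_y/\sigma_y^0$ in the maximum that defines $\cR$. Then Theorem~\ref{thm:main}(i)--(iii) hold for this variant, with each $\sigma^2$ in the cost replaced by $8(\cR\sigma^0/\gamma)^2$.
\end{corollary}
\begin{proof}
We use the Chernoff bounds \cite[Chapter~1]{DP}. For a sum $S$ of independent $[0,1]$-valued variables, they state that $\Pb(S\le\E S/2)\le e^{-\E S/8}$, and that $\Pb(S\ge(1+c)m)\le e^{-c^2m/3}$ whenever $m\ge\E S$.

Consider one final batch, conditionally on its point. Let $s^2=\E\norm{X_1}^2\le B^2$ and $W=\frac1M\sum_j\norm{X_j}^2=\hat v+\norm e^2$. We apply the Chernoff bounds to $S=MW/B^2$. The condition on $\epsilon$ gives
\[
M\tilde\sigma^2/B^2\ge4\Lambda c^{-2}\log(3T/p)\ge4\Lambda,\qquad\text{where }\Lambda\ge1 .
\]
If $\ell\ge\bar\ell$, then $s\le\tilde\sigma$, so the batch fails the variance test with probability at most $p/(3T)$. Lemma~\ref{lem:stop} still applies, and a level has $2T$ final batches. The level thus fails with probability at most $2^{-T}+2p/3\le p$, which gives~(i).

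For (ii), it suffices to prove the bound~\eqref{eq:tail} for the event $\{\norm e>a\epsilon,\ \hat v\le2\tilde\sigma^2\}$, with $a\in\{0.48,0.14\}$. If $s^2\le8\tilde\sigma^2$, the earlier proof applies, since $B\epsilon\le8\tilde\sigma^2$. Otherwise $\hat v\le2\tilde\sigma^2<s^2/4$ forces $W\le s^2/2$ or $\norm e>s/2$. By the Chernoff bound and Theorem~\ref{thm:bern}, this has probability at most
\[
3\exp\big(-Ms^2/(10B^2)\big)\le3\exp(-3.2\Lambda)\le2\exp(-2\Lambda),
\]
which is below the right side of~\eqref{eq:tail}. Part (iii) follows from $\tilde\sigma\le\cR\sigma^0/\gamma$ for $\ell\le\bar\ell$.
\end{proof}

\section{Weakly Convex-Merely Concave (WCMC) Setting}\label{sec:wcmc}
Now let $\mu=0$, and suppose $\dom h$ has diameter $\cD_y\in(0,\infty)$. Put $\mu_r=\epsilon/\cD_y$, and apply \sgdab{} to $\hat f(x,y)=f(x,y)-\frac{\mu_r}2\norm{y-y^0}^2$. Use the known modulus $\mu^0=\mu_r$, the lower bound $\bar F-\epsilon\cD_y/2$, and $\delta=\cD_y^2$.

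\begin{corollary}
Suppose Assumptions~\ref{as:f}--\ref{as:bdd} hold with $\mu=0$ and known $\sigma_x,\sigma_y$. Let $\epsilon<\bar\epsilon$, and choose $C$ as in Theorem~\ref{thm:main}(ii)--(iii). The method stops almost surely, and its output is $2\epsilon$-stationary for~\eqref{eq:problem} with probability at least $1-\bar p$. If $2\mu_r\le L^0\le L$, then with probability at least $1-p$ it uses
\[
\tilde\cO\Big(\frac{L^3\cD_y^2}{\epsilon^6}\,(F_0-\bar F+\epsilon\cD_y)\Big(\sigma_x^2+\frac{L\cD_y}\epsilon\sigma_y^2\Big)\Big)
\]
oracle calls. In the setting of Theorem~\ref{thm:main}(iv), the bound is $\cO(L^3\cD_y^2(F_0-\bar F+\epsilon\cD_y)\epsilon^{-4})$.
\end{corollary}
\begin{proof}
The function $\hat f$ is $(L+\mu_r)$-smooth and $\mu_r$-strongly concave in $y$. Its primal function lies between $F-\epsilon\cD_y/2$ and $F$, so the inputs are valid. By nonexpansiveness, its gradient map differs from $G$ by at most $\mu_r\cD_y=\epsilon$. Now apply Theorem~\ref{thm:main}. If $2\mu_r\le L^0\le L$, its explicit bounds hold with $\hat L\le2L$, $\hat\kappa\le2L\cD_y/\epsilon$, $\kappa_0\ge2$ and $\mu^0\delta=\epsilon\cD_y$.
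\end{proof}

\section{Conclusion}
The guarantees of \sgdab{} follow from one descent inequality, one union bound and a geometric sum. Placing the quadratic term of the potential inside the dual maximization removes the sensitivity analysis of the inner problem and the tracking recursion. Bounding all test errors at once removes the conditioning on the stopping time, and accounts for the selection among parallel runs. We have not treated the Gauss--Seidel and sub-Gaussian variants in the appendices of~\cite{AXZG}.

\end{document}
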